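\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}

\title{\textbf{Lower bounds for policy iteration: the cost of a minimum guarantee}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the speed of the policy iteration by which Dadashi solves an implicit upwind scheme for the post-retirement investment-consumption problem with a minimum guarantee. We consider the first backward time step, of fixed length $\Delta t$, as the wealth step $h$ tends to zero. The boundary loss is computed by the quadrature rule of the scheme. For every admissible range of consumption, the strategies converge at best linearly during a number of iterations of order $\log(1/h)$. So, no superlinear estimate for them is uniform in $h$.

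For a fixed consumption rate and $\beta^2\Delta t\le 1/400$, where $\beta$ is the Sharpe ratio, we obtain the exact rate. The uniform error of the $k$th value function is of order $2^{-k/(1+\beta^2\Delta t/2)}$ up to $k=\log_2(1/h)+O(1)$, and decreases doubly exponentially afterwards. Finally, in the same setting, a portfolio insurance constraint which does not change the solution makes the convergence quadratic uniformly in $h$.
\end{abstract}

\section{\textbf{Introduction}}
In this work, we ask how fast the optimal strategies of a retiree with a minimum guarantee can be computed by policy iteration. Dadashi \cite{D} discretizes the Hamilton-Jacobi-Bellman (HJB) equation of this problem by an implicit upwind scheme, and proves that policy iteration converges monotonically at each time step. No rate is given there. Since policy iteration is a form of Newton's method and the data are smooth, one might expect a quadratic rate which does not depend on the wealth step $h$. We show that the guarantee rules this out.

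The reason can be seen from a formal computation. At the safety level the value is prescribed, and the optimal risky position is zero. In suitable units, the value $W$ of a strategy which holds the position $u>0$ at this level satisfies $2uW'+u^2W''=0$ there. The improved position is $-W'/W''=u/2$. So, the algorithm can approach the guarantee only by repeated halving.

Our results concern the first backward time step, with $\Delta t$ fixed and the boundary loss computed as in Section 3.
\begin{itemize}
\item For every range of consumption and every borrowing limit, the error of the $k$th strategy is at least $c\lambda^k-Ch$, for some $\lambda>0$ (Theorem \ref{general}). For a narrow range, we can take $\lambda=1/2$, and the value function obeys a geometric lower bound too (Theorem \ref{narrow}).
\item For a fixed consumption rate and $\beta^2\Delta t\le1/400$, we prove matching upper bounds. Getting the risky position within twice its optimal size at all nodes takes $\log_2(1/h)+O(1)$ iterations (Theorem \ref{exact}). The simulations of \cite{D} have $\beta^2\Delta t=1/468$.
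\item Under the same assumptions, one redundant constraint on the risky position gives quadratic convergence uniformly in $h$ (Theorem \ref{cure}).
\end{itemize}
The upper bounds are the harder part. The equation degenerates at both borders, the value function has infinite slope at one of them, and the iterates are not known in advance to be concave.

The model comes from Di Giacinto et al.\ \cite{DG}, who treat a fixed consumption rate. Puterman and Brumelle \cite{PB} relate policy iteration to Newton's method. Santos and Rust \cite{SR} and Bokanowski et al.\ \cite{BMZ} obtain superlinear convergence on a fixed grid. Cho and Kim \cite{CK} give a quadratic estimate for deterministic problems, with a constant of order $h^{-2}$. Smears and S\"uli \cite{SS} prove the semismoothness behind superlinear convergence for uniformly elliptic equations with the Cordes condition. Kerimkulov et al.\ \cite{KSS} prove an exponential rate when the volatility is not controlled. For a controlled and uniformly nondegenerate volatility, Miao \cite{M} proves global convergence in one dimension, with quadratic rates for special models, and Wang and Zhou \cite{WZ} obtain algebraic rates. None of these results gives a rate uniform in $h$ when the controlled volatility can vanish, and we know of no earlier two-sided estimate in that case.

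Two earlier examples of slow convergence are close to ours. For obstacle problems, the number of iterations can grow with the number of nodes; see Reisinger and Witte \cite{RW}. Guo and Lancaster \cite{GL} show that Newton's method for an algebraic Riccati equation can converge linearly with ratio $1/2$ when the derivative at the solution is singular. In our problem there is no obstacle, and the inverses of all the linear systems are bounded by one in the maximum norm.

Sections 2 and 3 recall the model and the algorithm. The lower bounds are proved in Section 4. Section 5 gives the exact rate and the effect of the redundant constraint. One technical proof is left to the Appendix.

\section{The Market Model}
Let $\pi^1\in[0,L]$ be the fraction of the fund held in the risky asset, and $\pi^2\in[C_2,C_1]$ the consumption rate. The wealth follows
$$dX_t=\{(r+\sigma\beta\pi^1_t)X_t-\pi^2_t\}dt+\sigma\pi^1_tX_tdB_t .$$
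Under the guarantee $X_T\ge S$, the retiree minimizes the expectation of
$$\kappa\int_0^T\eta_t(C_1-\pi^2_t)^2dt+\eta_T\Big(\frac{F-X_T}{a}\Big)^2,$$
in which $\eta>0$ is the discount factor, $a$ the annuity price and $F$ the target. We assume $r,\sigma,\beta,L,\kappa,a>0$, $0<S<F$ and $0\le C_2\le C_1$. As shown in \cite{D}, the problem is posed between the curves
$$S(t)=\frac{C_2}{r}+\Big(S-\frac{C_2}{r}\Big)e^{-r(T-t)},\qquad F(t)=\frac{C_1}{r}+\Big(F-\frac{C_1}{r}\Big)e^{-r(T-t)}.$$
We use the variables
$$x=\frac{X-S(t)}{F(t)-S(t)},\qquad u=\frac{\sigma\pi^1X}{\beta(F(t)-S(t))},\qquad \theta=\frac{\pi^2-C_2}{C_1-C_2},$$
with $\theta\equiv0$ when $C_2=C_1$. The space variable of \cite{D} is $S+(F-S)x$. By the product rule,
$$dx_t=\Big\{\beta^2u_t+\frac{C_1-C_2}{F(t)-S(t)}(x_t-\theta_t)\Big\}dt+\beta u_tdB_t .$$

\section{\textbf{Numerical Algorithm}}
\subsection{Finite difference method}
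Let $h=1/n$ and $x_j=jh$, $0\le j\le n$. We write $D\phi_j=(\phi_{j+1}-\phi_j)/h$ and $D^2\phi_j=(D\phi_j-D\phi_{j-1})/h$. At the time $t=T-\Delta t$, set
$$A=\eta_T\frac{(F-S)^2}{a^2},\qquad q=\frac{\Delta t(C_1-C_2)}{F(t)-S(t)},\qquad \omega=\frac{\Delta t\,\kappa\eta_t(C_1-C_2)^2}{A},$$
$$\eps=\frac{\beta^2\Delta t}{2},\qquad\gamma=\frac1{1+\eps},\qquad \Lambda=1+\frac1\eps=\frac1{1-\gamma}.$$
The borrowing limit becomes $u\le\bar u(x):=\frac{\sigma L}{\beta}\big(x+\frac{S(t)}{F(t)-S(t)}\big)$.

The terminal loss is $A(1-f)$, where $f(x)=2x-x^2$. We write the discrete value function at time $t$ as $A(1+\omega-W)$. Then the scheme of \cite[Section 5.1]{D} reads
\begin{equation}\label{scheme}
W_j-f_j=\max_{0\le u\le\bar u_j,\ 0\le\theta\le1}H_j(W;u,\theta),\qquad W_0=0,\quad W_n=1+\omega,
\end{equation}
in which, for $\alpha=2\eps u+q(x_j-\theta)$,
$$H_j(W;u,\theta)=\alpha^+DW_j-\alpha^-DW_{j-1}+\eps u^2D^2W_j+\omega(2\theta-\theta^2).$$
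The boundary loss at the safety level contains the term $\kappa(C_1-C_2)^2\int_t^T\eta_sds$. We have evaluated the integral as $\eta_t\Delta t$, the rule that the scheme uses at the interior nodes. This gives $W_0=0$, on which our results for $C_2<C_1$ rely. When $C_2=C_1$, the term is absent.

\subsection{Policy iteration method}
The algorithm of \cite[Section 5.2]{D} starts from the terminal loss. Since $H$ ignores additive constants, we may take $W^0=f$. For $k\ge1$, it performs two steps.

\textbf{I)} Choose a maximizer $(u^k_j,\theta^k_j)$ of $H_j(W^{k-1};\cdot)$ at each interior node.

\textbf{II)} Solve $W^k-f=H(W^k;u^k,\theta^k)$ with the boundary values in (\ref{scheme}).

The matrix in Step II is a strictly diagonally dominant $M$-matrix. So, for a fixed strategy, the comparison principle holds on any block of consecutive nodes. As $H(f;0,0)\ge0$, it yields
$$f=W^0\le W^1\le W^2\le\dots\le W^*,$$
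where $W^*$ is the solution of (\ref{scheme}). For fixed $h$, we have $W^k\to W^*$; see \cite[Section 5.2]{D} or \cite[Theorem 2.1]{BMZ}. We denote by $(u^*,\theta^*)$ a maximizer for $W^*$.

Throughout, the positive constants $c,C,K$ may depend on the model and on $\Delta t$, but not on $h$, $k$ or the node. We write $\phi\asymp\psi$ for $c\psi\le\phi\le C\psi$. The step $h$ is assumed to be smaller than a constant of the same kind. We put $\bar x=\min\{1/4,\bar u(0)/\Lambda\}$, so that $\Lambda x\le\bar u(x)$ on $[0,\bar x]$.

\section{\textbf{Lower Bounds}}
\subsection{Arbitrary range of consumption}
The first bound uses only the node next to the safety level.

\begin{thm}\label{general}
For all values of the parameters, there is $\lambda\in(0,1)$, independent of $h$, such that
$$|u^k_1-u^*_1|+|\theta^k_1-\theta^*_1|\ge c\lambda^k-Ch,\qquad k\ge1 .$$
Moreover, $u^*_1\le Ch$.
\end{thm}
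\begin{proof}
Let $W$ be $W^*$ or one of the $W^k$, $k\ge1$. Let $(u,\theta)$ be its action at node $1$, and $(u',\theta')$ a maximizer of $H:=H_1(W;\cdot)$. Setting $p=W_1/h\ge1$ and $\Gamma=-D^2W_1$, we have
$$H(u,\theta)=\alpha p-(\eps u^2+h\alpha^+)\Gamma+\omega(2\theta-\theta^2),\qquad \alpha=2\eps u-q\theta+qh .$$

Suppose $\Gamma\ge0$. Then $|DW_1|\le p$, because $W_2\ge0$. So, deleting $qh$ from $\alpha$ changes $H$ by at most $qhp$. What remains is a positively homogeneous function of degree one, minus $Q=\eps u^2\Gamma+\omega\theta^2$. Since $H(u,\theta)=W_1-f_1\ge0$, we get $H(u/2,\theta/2)\ge Q/4-\frac32qhp$. Therefore,
\begin{equation}\label{Q}
Q\le4H(u',\theta')+6qhp .
\end{equation}
Furthermore, $0\le H(u,\theta)\le\alpha p+2\omega\theta$. Let $C_2<C_1$. If $qp\ge4\omega$, this gives $\theta\le C(u+h)$. Otherwise, $\theta^2\le Q/\omega\le CQ/p$. In all cases,
\begin{equation}\label{theta}
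\theta^2\le C(u+h+Q/p).
\end{equation}

Set $\Psi=u+\theta^2+h$ and $\Psi'=u'+\theta'^2+h$. We claim that $\Psi\le C\Psi'$. This is clear if $u'=\bar u_1$, so let $u'<\bar u_1$. Then $\Gamma>0$, since otherwise $H$ is strictly increasing in $u$. The right derivatives of $H$ in $u$ and $\theta$ are at least $2\eps(p-(u+h)\Gamma)$ and $2\omega(1-\theta)-qp$, respectively. Hence,
$$\Gamma\ge p/(u'+h),\qquad 2\omega-qp\le2\omega\theta' .$$
The second inequality gives $H(u',\theta')\le(2\eps u'+qh)p+\omega\theta'^2$. So, $Q\le Cp\Psi'$ by (\ref{Q}). The first then gives $u^2\le Q/(\eps\Gamma)\le C\Psi'^2$, and (\ref{theta}) completes the claim.

The same bound on the derivative in $u$, applied to $f$, shows that $u^1_1\ge\min\{\bar u_1,1/2-h\}$. Consequently, $\Psi^k\ge c\lambda^k$.

For $W=W^*$, the maximum of $H$ is at most $W_1=hp$. Testing the action $(h/\eps,0)$ gives $hp\ge2hp-(1/\eps+2+q)h^2\Gamma$, that is, $\Gamma\ge cp/h$. Now (\ref{Q}) gives $Q\le Chp$, and so $u_1^*\le Ch$. By (\ref{theta}), $\Psi^*\le Ch$. The left hand side in the statement is at least $(\Psi^k-\Psi^*)/2$.
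\end{proof}

\subsection{Narrow range of consumption}
To pass from the strategies to the values, we need to know that $W^*$ is steep at the safety level.

\begin{prop}\label{growth}
For $0<x_i\le x_j\le\bar x$, we have $W^*_i\ge c(i/j)^\gamma W^*_j$. In particular, $W_i^*\ge cx_i^\gamma$.
\end{prop}
\begin{proof}
Define $\hat u_0=0$ and $\hat u_j>0$ by $\hat u_j^2/(\hat u_j+h)=\hat u_{j-1}+h/\eps$. Equivalently,
$$\hat u_j-\hat u_{j-1}=\Lambda h-h^2/(\hat u_j+h).$$
So, $\hat u_j\ge x_j/\eps$ and $0\le\Lambda x_j-\hat u_j\le\eps h(1+\log j)$. Let $\psi_0=0$, $\psi_1=1$ and
$$\frac{\psi_{j+1}}{\psi_j}=1+\frac{h}{\eps\hat u_j}=1+\frac\gamma j+O\Big(\frac{1+\log j}{j^2}\Big).$$
Then $\psi_j\asymp j^\gamma$. Moreover, $\psi_j=\eps\hat u_jD\psi_j=(\eps\hat u_{j-1}+h)D\psi_{j-1}$, which gives $D^2\psi=-D\psi/\hat u$. Hence, $H(\psi;\hat u,0)=\psi+qxD\psi\ge\psi$. On $(0,\bar x]$ the action $(\hat u,0)$ is admissible, so $H(W^*;\hat u,0)\le W^*$. Comparison on the nodes $0,\dots,j$ yields $W^*_i\ge W^*_j\psi_i/\psi_j$. For the last assertion, take the largest possible $j$ and use $W^*\ge f$.
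\end{proof}

The condition $\omega<q$ below holds whenever $C_1-C_2$ is positive and small enough.

\begin{thm}\label{narrow}
Let $C_2=C_1$ or $\omega<q$. Then, for $1\le k\le\log_2(1/h)-C$,
$$u^k_1-u^*_1\ge c2^{-k},\qquad \norm{W^*-W^k}_\infty\ge c2^{-\gamma k}.$$
Moreover, $W^k_i\le W^*_i/2$ at all nodes with $x_i\le c2^{-k}$.
\end{thm}
\begin{proof}
Let $P=2\omega/q<2$, with $P=0$ if $C_2=C_1$. If $DW_{j-1}$ and $DW_j$ both exceed $P$, the maximizer of $H_j$ has $\theta=0$, and its $u$ maximizes $2uDW_j+u^2D^2W_j$. Set $u_0=\min\{\bar u(0),1/2\}$ and $y_j=qx_j/(2\eps)$. Choose $\delta\in(0,\bar x]$ such that
$$q\delta\le2\eps u_0,\qquad e^{-4\delta/u_0}>\max\{1/2,P/2\}.$$
We prove by induction that
\begin{equation}\label{ind}
\theta^k_j=0,\qquad u^k_j+y_j\ge2^{1-k}u_0,\qquad\text{for }0<x_j\le\delta2^{-k}.
\end{equation}
For $k=1$, this follows from $Df_j=2-2x_j-h$ and $D^2f=-2$.

Assume (\ref{ind}), and write $u=u^k$, $p=DW^k$. On these nodes, $y\le2^{-k}u_0\le u$. The inequality $W^k\ge f$ reads
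\begin{equation}\label{half}
2(u+y)p+u^2D^2W^k\ge0 .
\end{equation}
Since $p_0\ge2-h$, it shows successively that $p_j>0$ and $p_{j-1}\le(1+2^{k+2}h/u_0)p_j$. Hence,
\begin{equation}\label{flat}
p_j\ge e^{-4\delta/u_0}p_i,\qquad 0\le x_i\le x_j\le\delta2^{-k}.
\end{equation}
In particular, these slopes exceed $P$, so $\theta^{k+1}_j=0$. By (\ref{half}),
$$u^{k+1}\ge\min\Big\{\bar u,\frac{u^2}{2(u+y)}\Big\}\ge\frac{u-y}2,$$
which completes the induction. As $u^*_1\le Ch$, the first assertion follows.

Let $j$ be the last node with $x_j\le\delta2^{-k}$. For $i\le j$, (\ref{flat}) and Proposition \ref{growth} give
$$W^k_i\le2(i/j)W^k_j\le2(i/j)W^*_j\le C(i/j)^{1-\gamma}W^*_i .$$
This is at most $W^*_i/2$ when $x_i\le c2^{-k}$. At the last such node, the error is at least $W_i^*/2\ge c2^{-\gamma k}$.
\end{proof}

\subsection{Iteration over the whole horizon}
One may also improve the strategies at all the times $i\Delta t$ simultaneously, as in the continuous time algorithms of \cite{KSS,M}. For $C_2=C_1$, this means starting from $W^{0,i}=f$, letting $u^{k,i}$ maximize $H(W^{k-1,i};\cdot,0)$ under the borrowing limit at time $i\Delta t$, and solving
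$$W^{k,i}-W^{k,i+1}=H(W^{k,i};u^{k,i},0),\qquad W^{k,T/\Delta t}=f,$$
with boundary values $0$ and $1$. The obstruction then appears at every time.

\begin{prop}
Let $C_2=C_1$ and $\eps<1$, and let $u^{*,i}$ be the optimal strategy of the scheme. Then $u^{k,i}_1-u^{*,i}_1\ge c2^{-k}-C\sqrt h$ for all $k\ge1$ and $0\le i<T/\Delta t$.
\end{prop}
\begin{proof}
The function $\phi=\sqrt x$ satisfies $0\le D\phi\le x^{-1/2}/2$ and $D^2\phi\le-x^{-3/2}/4$. So, $H(\phi;u,0)\le\eps\phi$ for every $u\ge 0$. Comparison, backward in time, gives $f\le W^{k,i}\le2(1-\eps)^{-T/\Delta t}\sqrt x$.

In the notation of Theorem \ref{general}, we therefore have $H(u,0)\ge-C\sqrt h$. If $\Gamma\le0$, then $u'$ is the largest admissible position. Otherwise, $u^2\Gamma/p\le2(u+y)$ with $y=C\sqrt h$, and
$$u'\ge\min\{\bar u_1,p/\Gamma-h\}\ge(u-y)/2-h.$$
Iterating, $u^{k,i}_1\ge c2^{-k}-C\sqrt h$. The last paragraph of the proof of Theorem \ref{general} applies at each time, and gives $u_1^{*,i}\le Ch$.
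\end{proof}

\section{\textbf{The Rate for Fixed Consumption}}
In this section and in the Appendix, we return to (\ref{scheme}) and assume
\begin{equation}\label{ass}
C_2=C_1,\qquad\beta^2\Delta t\le1/400 .
\end{equation}
So, $q=\omega=0$ and $\eps\le1/800$. We treat two algorithms together. They differ only in the bound $U$ imposed on $u$ in Step I. The \emph{original} algorithm has $U=\bar u$, and the \emph{restricted} one has $U=\min\{\bar u,\Lambda x\}$.

\subsection{A recursion for the risky position}
Set $\ell=\min\{x,1-x\}$, $\xi=1-x-h/2$ and
$$\cL^u\phi=\phi-\eps(2uD\phi+u^2D^2\phi).$$
Then $\cL^{u^k}W^k=f$, $Df=2\xi$ and $u^1=\min\{U,\xi\}$. For $k\ge1$, we define
$$v^k=W^k-f,\qquad p^k=DW^k,\qquad\rho^k=\frac{v^k}{\eps p^k},\qquad w^k=1-\Big(1-\frac{\rho^k}{u^k}\Big)^2 .$$
At the interior nodes, $v^k,p^k$ and $u^k$ are positive. Indeed, $\cL^{u^1}v^1>0$ gives $v^k\ge v^1>0$. If $u^k>0$, then $v^k\ge0$ gives $p^k_{j-1}\le(1+2h/u_j^k)p^k_j$. Since $p^k_0>0$, we get $p^k>0$, and so $u^{k+1}>0$.

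Steps II and I of the algorithm now become, respectively,
\begin{equation}\label{eval}
D^2W^k=-\frac{p^kw^k}{\rho^k},\qquad\text{that is,}\qquad\frac{p^k_{j-1}}{p^k_j}=1+\frac{hw^k_j}{\rho^k_j},
\end{equation}
\begin{equation}\label{schulz}
\frac1{u^{k+1}}=\max\Big\{\frac1U,\frac{w^k}{\rho^k}\Big\}=\max\Big\{\frac1U,\ \frac1{u^k}\Big(2-\frac{\rho^k}{u^k}\Big)\Big\}.
\end{equation}
Apart from the bound $U$, this is the iteration of Schulz \cite{Sch} for the reciprocal of $\rho^k$. It gives $u^{k+1}\ge u^k/2$ and $u^{k+1}\ge\min\{U,\rho^k\}$. Our task is to control the motion of $\rho^k$.

Omitting $k$, let $R_j=v_j/(\eps p_{j-1})$. Then $\rho_0=0$, and $Dv=p-2\xi$ and (\ref{eval}) give
\begin{equation}\label{rec}
R_j=\rho_{j-1}+\frac h\eps\Big(1-\frac{2\xi_{j-1}}{p_{j-1}}\Big),\qquad \rho_j=R_j+h\,\frac{w_j\rho_j}{\rho_j+hw_j}.
\end{equation}
The last denominator is positive, and $w_j\le1$. Therefore,
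\begin{equation}\label{Lambda}
\rho^k\le\Lambda x .
\end{equation}
In particular, $p^k\ge v^1/(\eps\Lambda x)$. So, for fixed $h$, all these quantities converge as $k\to\infty$, and we mark the limits by a star. From (\ref{schulz}), $u^*=\min\{U,\rho^*\}\le\Lambda x$. Hence, the two algorithms have the same limits $W^*$ and $u^*$.

\begin{prop}\label{apriori}
For $k\ge1$ and for $k=*$, the following hold at the interior nodes.

(i) $cx\xi^2\le v^k\le2.02\,\eps\xi^2$.

(ii) $\rho^k\asymp\ell$ and $c\ell\le u^k\le C\xi$.

(iii) If $v^k\ge Mx$ and $u^k\ge mx/2$ on $(0,b]$, where $m,M>0$ and $m(1+2/M)\le1/\eps$, then $\rho^k\ge mx$ on $(0,b]$.
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

Next we prove a Harnack inequality in differential form.

\begin{prop}\label{harnack}
Let $\phi\ge0$, and let $u\ge c\ell$ and $\cL^u\phi\ge0$ at the interior nodes. Then $|D\phi_{j-1}|$ and $|D\phi_j|$ are at most $C\phi_j/\ell_j$ for $0<j<n$.
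\end{prop}
\begin{proof}
By adding a small constant, we may assume $\phi>0$. Set $y_j=D\phi_j/\phi_j$ and $z_j=D\phi_{j-1}/\phi_j$. Then
$$\Big(1+\frac{2h}{u_j}\Big)y_j\le z_j+\frac h{\eps u_j^2},\qquad z_{j+1}=\frac{y_j}{1+hy_j},\qquad y_{j-1}=\frac{z_j}{1-hz_j}.$$
Let $K=1+2/c+1/(\eps c^2)$ and $t_j=K/(\ell_j+(K-1)h)$. Notice that
$$t_j\ge\frac1{\ell_j},\qquad \frac K{\ell_j}-t_j=\frac{(K-1)ht_j}{\ell_j},\qquad\frac K{\ell_j+Kh}\le t_{j\pm1}.$$
We have $z_1\le1/h=t_1$. If $z_j\le t_j$, these relations give $y_j\le K/\ell_j$, and then $z_{j+1}\le t_{j+1}$. Similarly, $-y_{n-1}\le1/h=t_{n-1}$. If $-y_j\le t_j$, they give $-z_j\le K/\ell_j$, and then $-y_{j-1}\le t_{j-1}$. The two inductions yield $|y_j|,|z_j|\le K/\ell_j$.
\end{proof}

We introduce the errors and increments
$$e^k=W^*-W^k,\quad E^k=\frac{e^k}{v^*}\in[0,1],\quad\Delta^k=W^{k+1}-W^k,\quad\nu^k=\Big|\frac{\rho^{k+1}}{\rho^k}-1\Big| .$$
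Proposition \ref{harnack} applies to $e^k$ with $u=u^k$, and to $\Delta^k$ with $u=u^{k+1}$. Since $\rho^{k+1}-\rho^k=\rho^{k+1}(\Delta^k-\eps\rho^kD\Delta^k)/v^{k+1}$, and similarly for $\rho^*-\rho^k$, we get
\begin{equation}\label{nu}
\nu^k\le C\Delta^k/v^{k+1}\le CE^k,\qquad|\rho^*/\rho^k-1|\le CE^k .
\end{equation}

Define the defect $d^k$ to be $0$ where $u^k=U\le\rho^k$, and $|1-\rho^k/u^k|$ elsewhere. Then $d^k\le C$ and $|\min\{U,\rho^k\}/u^k-1|\le d^k$. So,
\begin{equation}\label{policy}
|u^*/u^k-1|\le d^k+C|\rho^*/\rho^k-1| .
\end{equation}
Moreover, $\zeta^k=(1-\rho^k/u^{k+1})^+$ satisfies
\begin{equation}\label{drec}
\zeta^k\le(d^k)^2,\qquad d^{k+1}\le\zeta^k+\nu^k .
\end{equation}
The first inequality follows from (\ref{schulz}). The second is the triangle inequality if $\rho^k\le u^{k+1}$. Otherwise, $u^{k+1}=U$ and $d^{k+1}=(1-\rho^{k+1}/U)^+\le\nu^k$.

\subsection{The error equation}
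Write $\cL=\cL^{u^*}$. From (\ref{eval}) and Proposition \ref{apriori},
\begin{equation}\label{erreq}
\cL e^k=v^k\Big(\frac{u^*}{\rho^k}\Big)^2\Big[\Big(1-\frac{\rho^k}{u^k}\Big)^2-\Big(1-\frac{\rho^k}{u^*}\Big)^2\Big]\le Cv^*(d^k)^2 .
\end{equation}
Here we used that the bracket is nonpositive when $u^k=U\le\rho^k$. The next proposition inverts $\cL$.

\begin{prop}\label{green}
(i) On $(0,\bar x]$, $W^*$ is concave, $p^*\asymp x^{\gamma-1}$ and $W^*\asymp v^*\asymp x^\gamma$.

(ii) If $e_0=e_n=0$ and $\cL e\le v^*g$ with $g\ge0$, then
$$\frac{e_j}{v^*_j}\le C\Big(\sum_{0<x_i\le\bar x}\frac{g_i}{\max\{i,j\}}+\max_{x_i>\bar x}g_i\Big),\qquad0<j<n .$$
\end{prop}
\begin{proof}
We omit the stars, and let $J$ be the last node in $(0,\bar x]$.

(i) On this interval, $u=\rho$ and $w=1$. So, $p_{j-1}/p_j=1+h/\rho_j\ge1+(1-\gamma)/j$. Since $p_J\asymp1$, we get concavity and $p_j\ge cx_j^{\gamma-1}$. Now (\ref{rec}) gives
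$$0\le\Lambda x_j-\rho_j\le Ch\sum_{i=1}^j\Big(x_i^{1-\gamma}+\frac1i\Big)\le Cx_j\Big(x_j^{1-\gamma}+\frac{1+\log j}j\Big).$$
Hence, $\sum_{j=1}^J(h/\rho_j-(1-\gamma)/j)\le C$, and so $p_j\le Cx_j^{\gamma-1}$. The rest follows from $v=\eps\rho p$.

(ii) Extend $W$ by $W_{n+1}=1$, so that $p_n=0$. Since $U$ is nondecreasing, $u_j$ is admissible at node $j+1$. Therefore,
$$W_{j+1}-\eps(2u_jDW_{j+1}+u_j^2D^2W_{j+1})\ge f_{j+1}.$$
For $j=n-1$, this holds because $DW_n=0$ and $D^2W_n\le0$. Subtracting $\cL W_j=f_j$, we get $\cL p\ge Df\ge0$.

For $1\le i\le J$, let $\Phi^i_j=p_iW_j/W_i$ if $j\le i$, and $\Phi^i_j=p_j$ if $j\ge i$. Then $\cL\Phi^i\ge0$ away from $i$, and
$$(\cL\Phi^i)_i\ge(\cL p)_i+\eps u_i^2(p_{i-1}-p_i)/h^2\ge v_i/h .$$
Furthermore, $\cL W=f\ge cv$ for $x>\bar x$. By comparison,
$$e\le h\sum_{i=1}^Jg_i\Phi^i+CW\max_{i>J}g_i .$$
For $j\le J$, part (i) gives $h\Phi^i_j\le Cv_j/\max\{i,j\}$, which proves the claim there. For $j\ge J$, we have $1-W\asymp v\asymp(1-x)^2=\cL(1-W)$, by Proposition \ref{apriori}(i). Comparison on the nodes $J,\dots,n$ gives $e\le C(e_J^++\max_{i>J}g_i)(1-W)$, which completes the proof.
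\end{proof}

We first deduce convergence without a rate. The idea that monotonicity forces the residual to vanish is also used in \cite{M}, for nondegenerate equations.

\begin{prop}\label{soft}
For every $b>0$, $\max_{x_j\ge b}(E^k_j+d^k_j)\to0$ as $k\to\infty$, uniformly in $h$.
\end{prop}
\begin{proof}
Fix $0<b'\le\min\{b,\bar x\}$, and let $c',C'$ denote constants which may depend on $b'$. At a node with $x\ge b'$, Proposition \ref{apriori} gives $\zeta^k\le1-c'$. So, by (\ref{drec}),
\begin{equation}\label{zeta}
\zeta^{k+1}\le(1-c')\zeta^k+C\nu^k .
\end{equation}
By (\ref{nu}), $\sum_k\nu^k\le Cv^*/v^1\le C'$. Hence, $\sum_k\zeta^k\le C'$ and $\sum_k(d^k)^2\le C'$ at such a node.

Average (\ref{erreq}) over the first $k$ iterations and apply Proposition \ref{green}. Since the errors decrease and $d^k\le C$, we get $E^k_j\le(Cb'+C'/k)/b$ for $x_j\ge b$. As $b'$ is arbitrary, $E^k\to0$ uniformly on these nodes. By (\ref{nu}), (\ref{zeta}) and (\ref{drec}), the same holds for $\nu^k$, $\zeta^k$ and $d^k$.
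\end{proof}

\subsection{Near the safety level}
For the original algorithm, $E^k$ is not small near the safety level, by Theorem \ref{narrow}. So, (\ref{nu}) must be replaced there by a finer estimate.

\begin{prop}\label{floor}
For every $M\ge100$, there are $b\in(0,\bar x]$ and $k_0$, independent of $h$, such that the following hold for $h\le b/2$, $k\ge k_0$ and $0<x_j\le b$.

(i) $p^k_j\ge M/2$, $d^k_j\le1$ and $w_j^k=1-(d_j^k)^2$.

(ii) $d^k_j\le1/10$ if $x_j\ge C2^{-k}$, where $C$ may depend on $M$. For the restricted algorithm, this condition on $x_j$ is not needed.

(iii) With a constant $K$ independent of $M$,
$$\nu^k_j\le\frac1j\sum_{i=1}^j\Big(4\eps(d^k_i)^2+4\eps\nu^k_i+K\frac{E^k_i}{p^k_i}\Big).$$
\end{prop}
\begin{proof}
(i) Choose $b$ such that $W^*\ge2(M+2)x$ on $(0,b]$, and let $J$ be the last node of this interval. By Proposition \ref{soft}, $W^k_J\ge(M+2)x_J$ for all large $k$. For such $k$, consider the nondecreasing sequence $m_k=\min_{1\le j\le J}W^k_j/x_j$.

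If $m_{k+1}<M+2$, this minimum is attained at some $j<J$, where $D^2W^{k+1}_j\ge0$. By (\ref{eval}), $\rho_j^{k+1}\ge2u_j^{k+1}\ge2\rho_j^k$, so $\nu^k_j\ge1$. Then (\ref{nu}) gives $\Delta^k_j\ge cv_j^{k+1}\ge cx_j$, and hence $m_{k+1}\ge m_k+c$. Therefore, $v^k\ge Mx$ on $(0,b]$ after a bounded number of iterations.

From then on, Proposition \ref{apriori}(iii) turns a bound $u^k\ge mx$ into $u^{k+1}\ge\rho^k\ge\min\{2m,0.97\Lambda\}x$. After a bounded number of further iterations,
\begin{equation}\label{pinch}
0.97\Lambda x\le\rho^k\le\Lambda x,\qquad u^k\ge0.97\Lambda x .
\end{equation}
As $U\ge\rho^k$ here, $d^k=|1-\rho^k/u^k|\le1$. Moreover, $p^k=v^k/(\eps\rho^k)\ge M/2$.

(ii) Let $s^k=\Lambda x/u^k\le1.04$. By (\ref{schulz}) and (\ref{Lambda}), $1-s^{k+1}\le(1-s^k)^2$. Since $s^{k_0}\ge cx$,
$$|1-s^k|\le\max\{0.04,\ (1-cx)^{2^{k-k_0}}\}.$$
So, $|1-s^k|\le0.04$ for $x\ge C2^{-k}$. For the restricted algorithm, this always holds, because $s^k\ge1$. Together with (\ref{pinch}), it gives $d^k\le1/10$.

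(iii) Summing (\ref{rec}), we have
$$\rho_j=h\sum_{i=1}^j\Big(\frac1\eps-\frac{2\xi_{i-1}}{\eps p_{i-1}}+G(w_i,\rho_i)\Big),\qquad G(w,\rho)=\frac{w\rho}{\rho+hw}.$$
For $0\le w\le1$, we have $|\partial_wG|\le1$ and $|\partial_\rho G|\le h/\rho^2$. So, by (\ref{pinch}) and (\ref{drec}), the change of $G$ from iteration $k$ to $k+1$ is at most
$$(d^k_i)^2+(d^{k+1}_i)^2+\nu^k_i\le2(d^k_i)^2+2\nu^k_i .$$
Since $w\ge0$, we have $p_{i-1}\ge p_i$ at both iterations. By Proposition \ref{harnack} and (\ref{Lambda}), the change of $1/p_{i-1}$ is at most
$$\frac{|D\Delta^k_{i-1}|}{p^k_ip^{k+1}_i}\le\frac{C\Delta^k_i}{p^k_iv^{k+1}_i}\le\frac{CE^k_i}{p^k_i},$$
with $C$ independent of $M$. It remains to divide by $\rho^k_j\ge jh/(2\eps)$.
\end{proof}

\subsection{The exact rate}
\begin{thm}\label{exact}
Assume (\ref{ass}), and consider the original algorithm.

(a) For all $k\ge1$ and all interior nodes,
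$$W^*_j-W^k_j\le Cx_j^\gamma\min\{1,\ 2^{-k}/x_j\}.$$
If $k\le\log_2(1/h)-C$, the reverse inequality holds for $x_j\le1/2$, with $c$ in place of $C$. In particular, $\norm{W^*-W^k}_\infty\asymp2^{-\gamma k}$ for these $k$.

(b) There is an integer $k_h\le\log_2(1/h)+C$ such that
$$\norm{W^*-W^k}_\infty+\norm{u^*/u^k-1}_\infty\le C\,2^{-2^{k-k_h}},\qquad k\ge k_h .$$
The first $k$ for which $u^k\le2u^*$ at all interior nodes is $\log_2(1/h)+O(1)$.
\end{thm}
\begin{proof}
\emph{Upper bounds.} For $M$ to be chosen, take $b$ and $k_0$ from Proposition \ref{floor}, and set
$$\norm g_-=\Big(h\sum_{0<x_j\le b}g_j^2\Big)^{1/2},\qquad N_k=\norm{d^k}_-+\max_{x_j>b}d^k_j .$$
Hardy's inequality \cite[Theorem 326]{HLP} states that the map $(g_j)\mapsto(\frac1j\sum_{i\le j}g_i)$ has norm at most $2$ on square summable sequences. Adding its transpose, we see that the kernel $1/\max\{i,j\}$ has norm at most $4$. So, (\ref{erreq}) and Proposition \ref{green} give
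\begin{equation}\label{EN}
E^k_j\le CN_k^2/x_j,\qquad\norm{E^k}_-\le K'\norm{(d^k)^2}_-+CN_k^2,
\end{equation}
where $K'$ is independent of $M$. By Proposition \ref{floor} and Hardy's inequality,
$$\norm{\nu^k}_-\le8\eps\norm{(d^k)^2}_-+8\eps\norm{\nu^k}_-+\frac{4K}M\norm{E^k}_- .$$
Fix $M=\max\{100,8KK'\}$. Then $\norm{\nu^k}_-\le\norm{(d^k)^2}_-+CN_k^2$. For $x_j>b$, (\ref{nu}) and (\ref{EN}) give $\nu^k_j\le CN_k^2$. Hence, by (\ref{drec}),
\begin{equation}\label{N}
N_{k+1}\le2\norm{(d^k)^2}_-+CN_k^2,\qquad k\ge k_0 .
\end{equation}

Proposition \ref{floor} gives $\norm{(d^k)^2}_-\le N_k/10+C2^{-k/2}$. Moreover, $N_k\to0$ uniformly in $h$, by Proposition \ref{soft} and $d^k\le C$. So, $N_{k+1}\le N_k/2+C2^{-k/2}$ after a bounded number of iterations. This yields $N_k\le C2^{-k/2}$. The upper bound in (a) follows from (\ref{EN}), $E^k\le1$ and $v^*\le Cx^\gamma$.

We also have $\norm{(d^k)^2}_-\le h^{-1/2}N_k^2$. By (\ref{N}), the sequence $Z_k=Ch^{-1/2}N_k$ satisfies $Z_{k+1}\le Z_k^2$ for $k\ge k_0$, if $C$ is large enough. The bound on $N_k$ gives $Z_{k_h}\le1/2$ for some $k_h$ between $k_0$ and $\log_2(1/h)+C$. Since $d^k\le CZ_k$ and $E^k\le CZ_k^2$, the estimate in (b) follows from (\ref{nu}) and (\ref{policy}).

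\emph{Lower bounds.} The inequalities $u^k_1\ge2^{1-k}u^1_1$ and $u^*_1\le\Lambda h$ complete the proof of (b).

For (a), let $K_1\ge2$ be a bound for $p^*$ on $[\bar x/2,\bar x]$. Choose $b_1\le\bar x/4$ such that $p^*\ge2K_1$ on $(0,b_1]$. By Theorem \ref{narrow}, there is an integer $l\ge1$ with $x_l\asymp2^{-k}$, $x_{2l}\le b_1$ and $W^k_j\le W^*_j/2$ for $j\le2l$. This proves the bound for $j\le2l$.

Let $J$ be the last node in $(0,\bar x]$, and set $\overline W_j=W^*_{j-l}+K_1x_l$ for $2l\le j\le J$. On $(0,\bar x]$, the position $u^*=\rho^*$ is the unconstrained maximizer. So,
$$(\cL^{u^k}\overline W)_j\ge f_{j-l}+2x_l\ge f_j,\qquad 2l<j<J.$$
By concavity, $\overline W_{2l}\ge W^*_{2l}/2\ge W^k_{2l}$. By the choice of $K_1$, $\overline W_J\ge W^*_J\ge W^k_J$. Hence, $W^k\le\overline W$, and
$$e^k_j\ge x_l(p^*_j-K_1)\ge c2^{-k}x_j^{\gamma-1},\qquad x_{2l}\le x_j\le b_1 .$$
Finally, Proposition \ref{harnack} gives $e^k_{j-1}\le(1+Ch/\ell_j)e^k_j$, which extends the bound to $[b_1,1/2]$.
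\end{proof}

\subsection{A redundant constraint}
In the original variables, the constraint $u\le\Lambda x$ reads
$$\pi^1X\le\Big(\frac\beta\sigma+\frac2{\sigma\beta\Delta t}\Big)\big(X-S(t)\big).$$
It bounds the risky amount by a multiple of the surplus over the safety level, as in constant proportion portfolio insurance \cite{BP}. We saw after (\ref{Lambda}) that it does not change the solution of the scheme.

\begin{thm}\label{cure}
Assume (\ref{ass}), and consider the restricted algorithm. There is $k_1$, independent of $h$, such that for $k\ge k_1$ we have $\norm{d^{k+1}}_\infty\le C\norm{d^k}_\infty^2$ and
$$\norm{W^*-W^k}_\infty+\norm{u^*/u^k-1}_\infty\le C\,2^{-2^{k-k_1}} .$$
\end{thm}
\begin{proof}
Take $M=100$ in Proposition \ref{floor}, let $k\ge k_0$, and now set $N_k=\norm{d^k}_\infty$. By (\ref{erreq}) and Proposition \ref{green},
\begin{equation}\label{Elog}
E^k_j\le CN_k^2\big(1+\log(1/x_j)\big).
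\end{equation}
On $(0,b]$, we have $w^k\ge0.99$. So, $p^k_{j-1}/p^k_j\ge1+0.99/(\Lambda j)$, and $p^k_j\ge cx_j^{-\delta}$ with $\delta=0.99/\Lambda$. Consequently,
$$E^k_j/p^k_j\le C\min\{N_k^2,\ x_j^\delta\},\qquad0<x_j\le b .$$
The first of these two bounds and Proposition \ref{floor}(iii) give $\nu^k\le CN_k^2$ on $(0,b]$. By (\ref{nu}) and (\ref{Elog}), the same holds at the other nodes. So, $N_{k+1}\le CN_k^2$ by (\ref{drec}).

The second bound, together with $d^k\le1/10$, gives in the same way, for every $b'\le b$,
$$\max_{x_j\le b'}d^{k+1}_j\le\frac15\max_{x_j\le b'}d^k_j+C(b')^\delta ,$$
with $C$ independent of $b'$. Combining this with Proposition \ref{soft}, we see that $N_k\to0$ uniformly in $h$. Hence, $N_k\le C2^{-2^{k-k_1}}$ for some $k_1$ independent of $h$.

Now (\ref{Elog}) and $v^*\le Cx^\gamma$ give $e^k\le CN_k^2$. Moreover, $|\rho^*/\rho^k-1|\le C\sum_{i\ge k}\nu^i\le C\sum_{i\ge k}N_i^2$. So, (\ref{policy}) completes the proof.
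\end{proof}

\section{\textbf{Conclusions}}
The convergence theorem of \cite{D} cannot be improved to a superlinear rate for the strategies that is uniform in the wealth step, whatever the range of consumption. For fixed consumption and $\beta^2\Delta t\le1/400$, it can be improved to the uniform rate $2^{-\gamma k}$ for the values, and no further. In that case the slowdown is caused by risky positions which are too large near the safety level, and excluding them restores quadratic convergence.

All our constants depend on $\Delta t$. We have not proved upper bounds for a variable consumption rate, or for the later time steps, where the algorithm starts from a function that is already steep at the safety level.

\section{\textbf{Appendix}}
\textbf{Proof of Proposition \ref{apriori}}

It is enough to consider finite $k$. Notice that $(1-x)/2\le\xi\le1-x$ at the interior nodes.

\emph{Step 1.} We prove (i). Since $c\ell\le u^1\le\xi$, we have
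$$\cL^{u^1}v^1=\eps(4u^1\xi-2(u^1)^2)\ge2\eps u^1\xi,\qquad|\cL^{u^1}(x(1-x)^2)|\le Cu^1\xi .$$
Comparison gives $v^k\ge v^1\ge cx\xi^2$.

Let $\phi_j=\xi_j^2$ for $j<n$, and $\phi_n=0$. At the interior nodes,
$$-2\xi\le D\phi\le0,\qquad0\le D^2\phi\le2,\qquad D(\phi^2)\le0,\qquad D^2(\phi^2)\le20\xi^2 .$$
With $s=2.02\eps$, we get for every $u\ge0$
$$\eps(2uD+u^2D^2)(f+s\phi)\le\eps(4u\xi-2(1-s)u^2)\le\frac{2\eps\xi^2}{1-s}\le s\phi .$$
So, $\cL^u(f+s\phi)\ge f$, which gives the upper bound.

\emph{Step 2.} We sharpen the lower bound near the target. Let $\bar\xi=\min\{\bar u(0),1/4\}$. Where $\xi\le\bar\xi$, we have $u^1=\xi$, and so
$$\cL^{u^1}v^1=2\eps\xi^2,\qquad\cL^{u^1}\phi\le(1+4\eps)\xi^2,\qquad\cL^{u^1}(\phi^2)\ge0 .$$
Hence, $1.99\eps(\phi-\phi^2/\bar\xi^2)$ is a subsolution on these nodes. It is nonpositive at the two neighboring end nodes. Therefore,
\begin{equation}\label{top}
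1.98\,\eps\xi^2\le v^k\le2.02\,\eps\xi^2\qquad\text{for }0<\xi\le\bar\xi/20 .
\end{equation}

\emph{Step 3.} We prove (ii) at a node $j$ with $\xi:=\xi_j\le\bar\xi/40$. We omit $k$. By (\ref{eval}),
$$\frac1{p_i}-\frac1{p_{i-1}}\le\frac{\eps h}{v_i}.$$
Indeed, the left hand side equals $hw_i/(\rho_ip_{i-1})$, and $p_{i-1}>p_i$ when it is positive.

Let $m=\lceil\xi/(20h)\rceil$. The nodes with $|i-j|<m$ are interior, and satisfy $0.95\xi<\xi_i<1.05\xi$. By (\ref{top}), $1/p$ increases by at most $0.028/\xi$ over at most $m-1$ steps among these nodes. Furthermore, $0\le v_i/(mh)\le0.06\xi$ for $j-m<i\le j+m$, because $\eps\le1/800$.

Recall that $p_i=2\xi_i+Dv_i$. So, the mean of $p_i$ over $j\le i<j+m$ is at most $2.06\xi$, and its mean over $j-m<i\le j$ is at least $1.94\xi$. Consequently,
$$\frac1{2.06}-0.028\le\frac\xi{p_j}\le\frac1{1.94}+0.028 .$$
With (\ref{top}), this gives $0.9\xi\le\rho^k_j\le1.1\xi$ for every $k\ge1$. Since $\xi/u^1_j=1$, induction in (\ref{schulz}) yields $0.8\le\xi/u^k_j\le1.12$.

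\emph{Step 4.} We prove (iii) by induction on $j$, starting from $\rho_0=0$. Suppose $\rho_{j-1}\ge mx_{j-1}$. By (\ref{rec}),
$$R_j\Big(1+\frac{2h}{Mx_j}\Big)\ge R_j\Big(1+\frac{2h\xi_{j-1}}{v_j}\Big)=\rho_{j-1}+\frac h\eps\ge mx_j\Big(1+\frac{2h}{Mx_j}\Big).$$
So, $R_j\ge mx_j$. If $w_j\ge0$, then $\rho_j\ge R_j\ge mx_j$. If $w_j<0$, then $\rho_j>2u_j\ge mx_j$.

\emph{Step 5.} The nodes not covered by Step 3 lie in $(0,b]$, with $b=1-\bar\xi/40$. There, $\ell\asymp x$ and $\xi\asymp1$. The upper bounds in (ii) follow from (\ref{Lambda}) and $u^k\le\bar u(1)$. By (i), $v^k\ge Mx$ for some constant $M>0$. Choose $m>0$ so small that $m(1+2/M)\le1/\eps$ and $U\ge u^1\ge mx$ on $(0,b]$. Then (iii) and $u^{k+1}\ge\min\{U,\rho^k\}$ give, by induction on $k$, $\rho^k\ge mx$ and $u^k\ge mx$. \qed

\end{document}
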